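\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cljac}{\mathrm{Jac}^c}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Private Solutions to Monotone Inclusion Problems:\\
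Objective Perturbation beyond Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when Gaussian objective perturbation is differentially private outside generalized linear models. Noise of dimension-free variance suffices as soon as the regularization is of order $\eps^{-1}(H\sqrt{\log(1/\delta)}+\beta\log(1/\delta))$, where $H$ and $\beta$ bound the Frobenius and operator norms of the Hessian of one loss. Both terms are necessary. In particular, the classical calibration for rank-one Hessians, whose proof was known to have a gap, is false in general. For $L$-Lipschitz, $\beta$-smooth convex losses on a ball of radius $R$ in $\R^d$, the mechanism attains the minimax private risk when $\kappa=\beta R/L$ is bounded, with no assumption on ranks. For $1\le\kappa\lesssim d/\log(1/\delta)$ it loses a factor of order $\sqrt\kappa$, and no other noise distribution does better. The privacy proofs rest on a contractive reformulation of parametric monotone inclusions and cover constraints, nonsmooth regularizers and saddle point problems.
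\end{abstract}

\noindent\textbf{Key words.} Differential privacy, objective perturbation, monotone inclusion, resolvent, Clarke Jacobian, empirical risk minimization.

\smallskip
\noindent\textbf{AMS subject classifications.} 68P27, 68Q32, 47H05, 49J52, 90C31.

\section{Introduction}

Given records $S=(x_1,\dots,x_n)$, consider the randomly tilted problem
\begin{equation}\label{eq:op}
\min_{w\in\Theta}\ \sum_{i=1}^n\ell_{x_i}(w)+\frac\Lambda2\norm{w}^2-\ip{z,w},
\qquad z\sim\mathcal N(0,\sigma^2\Id_d),
\end{equation}
where $\Theta\subset\R^d$ is closed and convex and each loss $\ell_x$ is convex, $L$-Lipschitz and $\beta$-smooth. Releasing its minimizer is known as \emph{objective perturbation} \cite{CMS,KST}. It is one of the basic mechanisms of private learning: noise is drawn once, and the rest is an ordinary optimization problem.

The question is how large $\sigma$ and $\Lambda$ must be for the minimizer to be $(\eps,\delta)$-differentially private. Sharp answers exist for generalized linear models (GLMs), in which each loss depends on $w$ through one linear form. To our knowledge, it has remained open whether the guarantee stated in \cite{KST} holds outside this class, and whether the mechanism can reach the optimal private risk for general smooth convex losses. We answer both questions. Throughout,
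\[
\eps\in(0,1],\qquad\delta\in(0,1),\qquad k:=\log(3/\delta).
\]

\paragraph{Change of variables and rank conditions}
The usual analysis goes back to Chaudhuri, Monteleoni and Sarwate \cite{CMS}. It expresses the noise as a function of the output, and splits the privacy loss into a ratio of noise densities and a ratio of Jacobian determinants. Kifer, Smith and Thakurta \cite{KST} introduced Gaussian noise, constraints and nonsmooth regularizers. For Hessians of rank at most one on $\Theta$, they state that $\Lambda=2\beta/\eps$ and $\sigma$ of order $L\sqrt k/\eps$ suffice. Calibrations of this type underlie \cite{INSTTW} and the optimal rate for objective perturbation in \cite{BFTT}.

\paragraph{The restriction to generalized linear models}
The ratio of noise densities involves $\ip{z,\nabla\ell_x(w)}$, where $w$ itself depends on $z$. As pointed out by Redberg, Koskela and Wang \cite{RKW} (see also \cite{AKST}), the Gaussian tail bound applied to this term is justified for GLMs, whose gradients have a fixed direction, but not in general. They give tight accounting for GLMs. The recent analysis of gradient descent on perturbed objectives in \cite{WA} also obtains its dimension-free bound for GLMs. For other losses one can use the Cauchy--Schwarz inequality and bound the log-determinant by $d\beta/\Lambda$. On a ball of radius $R$ this gives an excess risk of order
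\begin{equation}\label{eq:old}
LR\,(1+\kappa)\,\frac{d}{n\eps},\qquad\kappa:=\frac{\beta R}{L},
\end{equation}
when $k\le d$. The minimax rate, in the usual range of $\delta$, is $LR\sqrt{dk}/(n\eps)$ \cite{BST,SU}.

\paragraph{Other mechanisms}
The minimax rate is attained by noisy gradient methods \cite{BST,BFTT} and by log-concave sampling \cite{GLL}; see \cite{BGM} for saddle points. Variants of \eqref{eq:op} treat nonconvex losses at a higher cost in the dimension \cite{NRVW}, or use a random quadratic term \cite{CC}. Random tilts are used to find stationary points in \cite{ADS}, where stronger guarantees for objective perturbation are raised as a direction for research. Our subject is the original mechanism \eqref{eq:op}.

\paragraph{Our approach}
Bolte, Pauwels and Silveti-Falls \cite{BPS} differentiate the solution of a parametric monotone inclusion by turning it into a Lipschitz forward--backward equation. The resolvent absorbs the nonsmooth part, strong monotonicity makes the equation contractive, and contractivity makes its Jacobians invertible. We apply this idea with the noise as the parameter. The backward step is the whole problem on one dataset, and the forward step is the change of one record.

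The equation remains contractive when this change is multiplied by a large \emph{negative} number. This gives a second change of variables, and a suitable combination of the two cancels both $\ip{z,\nabla\ell_x(w)}$ and the first-order part of the log-determinant. The underlying cancellation is classical in Gaussian analysis, where it appears in Ramer's formula and in exponential estimates for the divergence \cite{Ramer,UZ}.

\paragraph{Main results}
Theorem~\ref{thm:monotone} shows that the mechanism is private when
\[
\sigma\gtrsim\frac{L\sqrt k}{\eps},\qquad\Lambda\gtrsim\frac{H\sqrt k+\beta k}{\eps},
\]
where $H$ bounds the Frobenius norm of the Hessian of one loss. It holds for general monotone inclusions. Theorem~\ref{thm:necessary} shows that each of these terms is needed in a dimension-free calibration, and Corollary~\ref{cor:false} disproves the rank-one calibration. Results for GLMs and for pure differential privacy are not affected.

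For convex losses, Theorem~\ref{thm:convex} replaces the condition involving $H$ by a condition on the product $\sigma\Lambda$. As a consequence \eqref{eq:old} improves to
\[
LR\,\frac{\sqrt{(1+\kappa)\,dk}}{n\eps}\qquad\text{for }\kappa\le d/k
\]
(Theorem~\ref{thm:risk}). For $1\le\kappa\le d/k$, Theorem~\ref{thm:risklower} gives a matching lower bound for every $\Lambda$ and every noise distribution. Theorems~\ref{thm:necessary} and~\ref{thm:risklower} assume that $\delta$ is smaller than $\eps^2$ and than an absolute constant. Numerical constants are not optimized.

\subsection{Organization of the Paper}
Section~\ref{sec:background} collects the tools. Section~\ref{sec:monotone} proves privacy for monotone inclusions. Section~\ref{sec:convex} refines the result for convex losses and contains the counterexamples. Section~\ref{sec:applications} derives risk bounds, and Section~\ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the appendix.

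\section{Background}\label{sec:background}

\paragraph{Notation}
We write $\norm\cdot$ for the Euclidean norm, and $\norm\cdot_{\rm op}$ and $\norm\cdot_F$ for the operator and Frobenius norms. The standard Gaussian density on $\R^d$ is $\gamma$, and $\bar\Phi(t)=\PP(\mathcal N(0,1)>t)$. For a square matrix $M$ with complex eigenvalues $\lambda_1,\dots,\lambda_d$, set
\[
Q(M):=\sum_i|\lambda_i|^2 .
\]
Schur's inequality states that $Q(M)\le\norm M_F^2$.

\subsection{Monotone operators and Lipschitz calculus}
We use the following facts from \cite{BC}. The sum of a maximal monotone operator and a continuous monotone map defined on all of $\R^d$ is maximal monotone. If $\mathcal M$ is maximal monotone and $\Lambda>0$, the scaled resolvent $(\mathcal M+\Lambda\Id)^{-1}$ is single-valued, everywhere defined and $1/\Lambda$-Lipschitz. If $\mathcal M$ is the subdifferential of a closed convex proper function, this resolvent is the gradient of a convex function.

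A locally Lipschitz map $F\colon\R^d\to\R^d$ has a Jacobian $DF$ almost everywhere. Its \emph{Clarke Jacobian} $\cljac_F(w)$ is the convex hull of the limits of $DF(w_j)$ as $w_j\to w$. If these matrices have operator norm at most $\beta$ at every point of a convex set, then $F$ is $\beta$-Lipschitz on that set \cite[Proposition 2.6.5]{Clarke}. If $F$ is the gradient of a convex function, they are symmetric positive semidefinite. Finally, for a Lipschitz bijection $T$ of $\R^d$ and a Borel set $E$, the area formula \cite{EG} gives
\begin{equation}\label{eq:area}
\int_{T(E)}\gamma=\int_E\gamma(T(\xi))\,|\det DT(\xi)|\,d\xi .
\end{equation}

\subsection{Differential privacy}
\begin{definition}[Differential privacy \cite{DR}]
Two datasets of size $n$ are \emph{neighbors} if they differ in one record. A mechanism with output laws $P_S$ is \emph{$(\eps,\delta)$-private} if $P_S(E)\le e^\eps P_{S'}(E)+\delta$ for all neighbors $S,S'$ and all Borel sets $E$.
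\end{definition}

For densities $p,q$, the inequality $\int_Ep\le e^\eps\int_Eq+\delta$ holds for all $E$ as soon as $\log(p/q)\le\eps$ with $p$-probability at least $1-\delta$. The R\'enyi divergence of order $\alpha>1$ is $D_\alpha(p\|q)=\frac1{\alpha-1}\log\E_p(p/q)^{\alpha-1}$ \cite{Mironov}. Bounds of either kind persist when the same map is applied to both distributions.

The lower bounds use group privacy. Let $m:=\lfloor1/\eps\rfloor$, so that $m\ge1/(2\eps)$, and suppose $\delta\le\eps^2$. Then $me\delta\le e\sqrt\delta\le5e^{-k/2}$. Iterating the definition, an $(\eps,\delta)$-private mechanism therefore satisfies
\begin{equation}\label{eq:group}
P_S(E)\le e\,P_{S'}(E)+5e^{-k/2}\quad\text{whenever $S,S'$ differ in at most $m$ records.}
\end{equation}

\paragraph{Analogy with the quadratic case}
Take $\Theta=\R^d$ and $n=1$, and compare the losses $0$ and $\frac\beta2\norm w^2$. With $a=\beta/\Lambda$ and $\xi=z/\sigma$, the privacy loss is
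\[
(a+a^2/2)\norm\xi^2-d\log(1+a).
\]
For small $a$ each term is of order $da$, but their difference is of order $\sqrt d\,a+da^2$. Bounding the two terms separately thus loses a factor $\sqrt d$. The next section shows that the same cancellation takes place for every smooth loss and every constraint set.

\section{Private solutions to monotone inclusions}\label{sec:monotone}

\subsection{Assumptions and a Lipschitz equation for neighboring datasets}

\begin{assumption}\label{ass}
The operator $\A\colon\R^d\rightrightarrows\R^d$ is maximal monotone, does not depend on the data, and has its domain in a closed convex set $\Theta$. Each record $x$ defines a monotone, locally Lipschitz map $\B_x\colon\R^d\to\R^d$. There are $L,\beta,H>0$ such that, for all $x$, all $w\in\Theta$ and all $Z\in\cljac_{\B_x}(w)$,
\[
\norm{\B_x(w)}\le L,\qquad\norm Z_{\rm op}\le\beta,\qquad\norm Z_F\le H .
\]
\end{assumption}

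One may always take $H=\beta\sqrt d$, and $H=\beta\sqrt r$ if the matrices $Z$ have rank at most $r$. For $\Lambda>0$, let $w_S(z)$ be the unique solution of
\begin{equation}\label{eq:inclusion}
z\in\A(w)+\sum_{i=1}^n\B_{x_i}(w)+\Lambda w .
\end{equation}
The map $w_S\colon\R^d\to\Theta$ is a scaled resolvent, so it is $1/\Lambda$-Lipschitz. \emph{Objective perturbation} releases $w_S(z)$ with $z\sim\mathcal N(0,\sigma^2\Id_d)$, and $P_S$ denotes the law of this output. Problem \eqref{eq:op} corresponds to $\B_x=\nabla\ell_x$ with $\A$ the normal cone $N_\Theta$.

Let $S'$ be obtained from $S$ by replacing $x$ with $x'$, and put $\Delta=\B_{x'}-\B_x$. The inclusion for $S'$ is equivalent to the forward--backward equation
\begin{equation}\label{eq:fb}
w=w_S\big(z-\Delta(w)\big).
\end{equation}
The output may have no density, so we work with the argument of the resolvent instead. Set
\[
\varphi(\xi):=w_S(\sigma\xi),\qquad u:=\sigma^{-1}\Delta\circ\varphi,\qquad
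\mu:=\frac{2L}\sigma,\qquad\eta:=\frac{2\beta}\Lambda .
\]

\begin{lemma}[Lipschitz reformulation]\label{lem:reform}
Under Assumption~\ref{ass}, the map $u$ is $\eta$-Lipschitz, $\norm u\le\mu$, and
\begin{equation}\label{eq:transport}
w_{S'}\big(\sigma(\xi+u(\xi))\big)=\varphi(\xi)\qquad\text{for all }\xi .
\end{equation}
For almost every $\xi$, the matrix $J=Dw_S(\sigma\xi)$ exists and there are $Z\in\cljac_{\B_x}(\varphi(\xi))$ and $Z'\in\cljac_{\B_{x'}}(\varphi(\xi))$ with
\[
D(\B_x\circ\varphi)(\xi)=\sigma ZJ,\qquad D(\B_{x'}\circ\varphi)(\xi)=\sigma Z'J .
\]
In particular $Du=(Z'-Z)J$ and $Q(Du)\le4H^2/\Lambda^2$ almost everywhere.
\end{lemma}
\begin{proof}
On $\Theta$, the map $\Delta$ is bounded by $2L$ and is $2\beta$-Lipschitz, while $\varphi$ is $\sigma/\Lambda$-Lipschitz with values in $\Theta$. This gives the bounds on $u$. The point $w=\varphi(\xi)$ solves \eqref{eq:fb} for $z=\sigma(\xi+u(\xi))$, which is \eqref{eq:transport}. The maps $\varphi$, $\B_x\circ\varphi$ and $\B_{x'}\circ\varphi$ are Lipschitz, hence simultaneously differentiable almost everywhere, and Lemma~\ref{lem:chain} provides $Z$ and $Z'$. Finally $\norm{(Z'-Z)J}_F\le2H\norm J_{\rm op}\le2H/\Lambda$.
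\end{proof}

\subsection{Contractivity controls the privacy loss}

For a Lipschitz map $v\colon\R^d\to\R^d$ and $t\in\R$ such that $tv$ is a strict contraction, define almost everywhere
\[
\LL^v_t(\xi):=t\ip{\xi,v(\xi)}+\frac{t^2}2\norm{v(\xi)}^2-\log\det\big(\Id_d+tDv(\xi)\big).
\]
The determinant is positive because $\norm{tDv}_{\rm op}<1$. In this section and the next subsection, probabilities refer to $\xi\sim\gamma$.

\begin{lemma}[Two changes of variables]\label{lem:key}
Let $v$ be $\eta$-Lipschitz with $\norm v\le\mu$.
\begin{enumerate}
\item[(i)] If $|t|\eta<1$, then $\Id+tv$ is a bijection and $(\Id+tv)^{-1}(\xi)$ has density $\gamma e^{-\LL^v_t}$. Hence $\E e^{-\LL_t^v}=1$ and $\PP(-\LL_t^v>k)\le\delta/3$.
\item[(ii)] If $t>0$ and $\max(1,t)\,\eta\le1/2$, then almost everywhere
\begin{equation}\label{eq:key}
\LL_1^v\le(1+t)\Big(\frac{\mu^2}2+Q(Dv)\Big)-\frac1t\LL^v_{-t}.
\end{equation}
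\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each $y$, the map $\xi\mapsto y-tv(\xi)$ is a strict contraction, so $T=\Id+tv$ is a bijection. By \eqref{eq:area}, the density of $T^{-1}(\xi)$ is $(\gamma\circ T)\det DT=\gamma e^{-\LL_t^v}$. It integrates to one, and Markov's inequality gives the tail bound since $e^{-k}=\delta/3$.

(ii) For complex $|\lambda|\le1/2$, the power series of the logarithm gives $|\log(1+\lambda)-\lambda|\le|\lambda|^2$. Summing over eigenvalues, the remainder
\[
\mathrm{rem}(s):=\log\det(\Id_d+sDv)-s\tr Dv
\]
satisfies $|\mathrm{rem}(s)|\le s^2Q(Dv)$ whenever $|s|\eta\le1/2$. In the following sum, both $\ip{\xi,v}$ and $\tr Dv$ cancel:
\[
\LL_1^v+\frac1t\LL_{-t}^v=\frac{1+t}2\norm v^2-\mathrm{rem}(1)-\frac{\mathrm{rem}(-t)}t
\le(1+t)\Big(\frac{\mu^2}2+Q(Dv)\Big).\qedhere
\]
\end{proof}

Suppose $\eta<1$. By \eqref{eq:transport}, $w_{S'}(\sigma\xi)=\varphi((\Id+u)^{-1}(\xi))$. Lemma~\ref{lem:key}(i) then shows that
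\begin{equation}\label{eq:images}
P_S\text{ and }P_{S'}\text{ are the images under }\varphi\text{ of the densities }\gamma\text{ and }\gamma e^{-\LL_1^u}.
\end{equation}

\begin{lemma}[A criterion for privacy]\label{lem:criterion}
Let Assumption~\ref{ass} hold and let $\Lambda\ge8\beta k/\eps$. Suppose that, for every ordered pair of neighbors,
\[
\PP\Big(\frac{\mu^2}2+Q(Du)>\frac{\eps^2}{6k}\Big)\le\frac{2\delta}3 .
\]
Then objective perturbation is $(\eps,\delta)$-private.
\end{lemma}
\begin{proof}
Take $t=2k/\eps\ge2$. Then $t\eta\le1/2$ and $1+t\le3k/\eps$. By Lemma~\ref{lem:key}, with probability at least $1-\delta$,
\[
\LL_1^u\le\frac{3k}\eps\cdot\frac{\eps^2}{6k}+\frac kt=\eps .
\]
The conclusion follows from \eqref{eq:images}.
\end{proof}

\subsection{Strongly monotone inclusions have private solutions}

\begin{theorem}[Privacy: monotone case]\label{thm:monotone}
Under Assumption~\ref{ass}, objective perturbation is $(\eps,\delta)$-private whenever
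\begin{equation}\label{eq:calibration}
\sigma\ge\frac{5L\sqrt k}\eps,\qquad\Lambda\ge\frac{8\max(H\sqrt k,\ \beta k)}\eps .
\end{equation}
Moreover, for any $\sigma>0$, any $\Lambda\ge4\beta$ and any neighbors $S,S'$,
\begin{equation}\label{eq:renyi}
D_\alpha(P_S\|P_{S'})\le\alpha\Big(\frac{2L^2}{\sigma^2}+\frac{4H^2}{\Lambda^2}\Big)
\qquad\text{for }1<\alpha\le1+\frac\Lambda{4\beta}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reform}, $\mu^2/2+Q(Du)\le V:=2L^2/\sigma^2+4H^2/\Lambda^2$ almost everywhere. Under \eqref{eq:calibration} we have $V\le(\frac2{25}+\frac1{16})\eps^2/k\le\eps^2/(6k)$, so Lemma~\ref{lem:criterion} applies. For the second claim, take $t=\alpha-1$ in \eqref{eq:key}:
\[
\E e^{t\LL_1^u}\le e^{t(1+t)V}\,\E e^{-\LL_{-t}^u}=e^{t\alpha V}.
\]
Together with \eqref{eq:images}, this is \eqref{eq:renyi}.
\end{proof}

The first term in \eqref{eq:renyi} is exactly the R\'enyi divergence of the Gaussian mechanism with sensitivity $2L$.

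\begin{remark}[On inexact solutions]
Suppose a solver always returns a point $\hat w$ within distance $\zeta$ of $w_S(z)$. Following \cite{INSTTW}, one may release $\hat w+\tau\xi'$ with $\xi'$ an independent standard Gaussian vector. Given $w_S(z)$, the law of $\hat w-w_S(z)+\tau\xi'$ is a mixture of Gaussians whose means have norm at most $\zeta$. By joint quasi-convexity, two such mixtures have R\'enyi divergence at most $2\alpha\zeta^2/\tau^2$. By composition \cite{Mironov}, \eqref{eq:renyi} holds for the inexact mechanism with this term added.
\end{remark}

\section{Private solutions to convex optimization problems}\label{sec:convex}

\subsection{Convexity limits the curvature seen by the noise}

A convex function with bounded gradient cannot have a large Hessian in all directions at most points. A further application of Lemma~\ref{lem:key}(i) makes this quantitative and removes $H$ from the calibration.

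\begin{theorem}[Privacy: convex case]\label{thm:convex}
Let Assumption~\ref{ass} hold with $\B_x=\nabla\ell_x$ and $\A=\partial g$, where each $\ell_x$ is convex and $g$ is closed, convex and proper. Then objective perturbation is $(\eps,\delta)$-private whenever
\begin{equation}\label{eq:calibration2}
\sigma\ge\frac{9L\sqrt k}\eps,\qquad\Lambda\ge\frac{12\beta k}\eps,\qquad
\sigma\Lambda\ge\frac{48L\beta k\sqrt d}{\eps^2}.
\end{equation}
\end{theorem}
\begin{proof}
Fix neighbors $S,S'$ and set $v=\sigma^{-1}(\B_x+\B_{x'})\circ\varphi$. Like $u$, this map is $\eta$-Lipschitz and bounded by $\mu$. The matrices $J,Z,Z'$ of Lemma~\ref{lem:reform} are now symmetric positive semidefinite. Put $N=J^{1/2}ZJ^{1/2}$ and $N'=J^{1/2}Z'J^{1/2}$, so that $0\preceq N,N'\preceq\frac\eta2\Id_d$. The matrices $Du=(Z'-Z)J$ and $Dv=(Z'+Z)J$ have the same eigenvalues as $N'-N$ and $N'+N$, respectively. Since $\tr(NN')\ge0$,
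\begin{equation}\label{eq:self}
Q(Du)=\tr\big((N'-N)^2\big)\le\tr(N^2)+\tr(N'^2)\le\frac\eta2\tr Dv .
\end{equation}

Let $t=1/(2\eta)$. The eigenvalues of $tDv$ lie in $[0,1/2]$, where $\log(1+\lambda)\ge3\lambda/4$. By Lemma~\ref{lem:key}(i), with probability at least $1-\delta/3$,
\[
\frac34\,t\tr Dv\le\log\det(\Id_d+tDv)\le t\mu\norm\xi+\frac{t^2\mu^2}2+k .
\]
On this event, \eqref{eq:self} gives
\[
Q(Du)\le\frac23\eta\mu\norm\xi+\frac{\mu^2}6+\frac43\eta^2k .
\]
By Gaussian concentration, $\norm\xi\le\sqrt d+\sqrt{2k}$ with probability at least $1-\delta/3$. Also $2\eta\mu\sqrt{2k}\le\mu^2+2\eta^2k$. Hence, with probability at least $1-2\delta/3$,
\[
\frac{\mu^2}2+Q(Du)\le\mu^2+2\eta^2k+\frac23\eta\mu\sqrt d
=\frac{4L^2}{\sigma^2}+\frac{8\beta^2k}{\Lambda^2}+\frac{8L\beta\sqrt d}{3\sigma\Lambda}.
\]
Under \eqref{eq:calibration2} each of the three terms is at most $\eps^2/(18k)$, and Lemma~\ref{lem:criterion} applies.
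\end{proof}

\subsection{Is rank one enough?}

For rank-one Hessians, Theorem~\ref{thm:monotone} asks for $\Lambda$ of order $\beta k/\eps$, whereas order $\beta/\eps$ suffices for GLMs. The extra factor cannot be removed. The loss below acts only on an unusually large coordinate, so the direction of its gradient is selected by the noise.

Call a convex $C^\infty$ function $\ell$ on $\R^d$ an \emph{$(L,\beta,r)$-loss on $\Theta$} if $\nabla\ell$ is $\beta$-Lipschitz and, at every point of $\Theta$, $\norm{\nabla\ell}\le L$ and $\nabla^2\ell$ has rank at most $r$. Such losses satisfy Assumption~\ref{ass} with $H=\beta\sqrt r$. In the lower bounds we identify a record with its loss.

\begin{proposition}[A loss that follows the noise]\label{prop:gadget}
Let $\sigma,\Lambda,L,\beta,Y>0$. There exist a dimension $d$, a polyhedron $\Theta\subset\R^d$, an $(L,\beta,1)$-loss $\ell$ on $\Theta$ and an open set $E\subset\Theta$ with the following property. Let $\pi_j$ be the probability that the solution of \eqref{eq:op} lies in $E$ when $j$ losses equal $\ell$ and the others are zero. Then
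\[
\frac{e^{-2Y}}{11}\le\pi_0\le\frac{e^{-2Y}}{10},\qquad
\pi_j\le\exp\Big(-\frac{3j\beta Y}{4\Lambda}\Big)\pi_0 .
\]
\end{proposition}
\begin{proof}
Let $t>0$ be large, and set
\[
s=\frac\sigma\Lambda,\qquad a=\frac Yt,\qquad b=\frac{Y+\log2}t,\qquad
d=\Big\lceil\frac1{\bar\Phi(t-b)}\Big\rceil .
\]
Choose a $C^\infty$ function $f$ on $\R$ with $0\le f''\le\beta$, such that $f=0$ on $(-\infty,st]$ and $f'=\frac34\beta sa$ on $[s(t+a),\infty)$. Define
\[
\ell(w)=\sum_{i=1}^df(w_i),\qquad
\Theta=\{w:\ w_i+w_{i'}\le2st\text{ for all }i\ne i'\}.
\]
At a point of $\Theta$, at most one coordinate exceeds $st$. There, $\nabla^2\ell$ has rank at most one and $\norm{\nabla\ell}\le\frac34\beta sY/t$, which is at most $L$ for large $t$.

Let $E$ be the set of $w$ such that one coordinate of $w/s$ lies in $I=(t+a,t+b)$ and all the others are less than $t-b$. This open set is contained in $\Theta$. By strict convexity, the constrained minimizer lies in $E$ if and only if the unconstrained one does. The latter solves $\Lambda w_i+jf'(w_i)=z_i$ for each $i$. Thus $w_i/s<t-b$ exactly when $z_i/\sigma<t-b$, and $w_i/s\in I$ exactly when $z_i/\sigma\in I+c_j$, where $c_j=3j\beta a/(4\Lambda)$. Therefore
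\[
\pi_j=d\cdot\PP\big(\mathcal N(0,1)\in I+c_j\big)\cdot\big(1-\bar\Phi(t-b)\big)^{d-1}.
\]
For $y\ge t$ we have $e^{-(y+c_j)^2/2}\le e^{-tc_j}e^{-y^2/2}$. This gives $\pi_j\le e^{-tc_j}\pi_0$, which is the second claim.

Finally, $\bar\Phi(t+y/t)/\bar\Phi(t)\to e^{-y}$ as $t\to\infty$ for each fixed $y$. Hence
\[
\pi_0\longrightarrow\frac{e^{-Y}-e^{-Y}/2}{2e^{Y}}\cdot e^{-1}=\frac{e^{-2Y}}{4e}.
\]
Since $10<4e<11$, the first claim holds for large $t$.
\end{proof}

\begin{corollary}[Rank one does not imply privacy]\label{cor:false}
Let $\Lambda=2\beta/\eps$ and $\delta\le2\cdot10^{-5}\eps$. For every $\sigma>0$ and $n\ge1$, there are a dimension $d$ and a polyhedron $\Theta\subset\R^d$ such that \eqref{eq:op} is not $(\eps,\delta)$-private for $(L,\beta,1)$-losses on $\Theta$.
\end{corollary}
\begin{proof}
Take $Y=3$ in Proposition~\ref{prop:gadget}. Then $\pi_1\le e^{-9\eps/8}\pi_0$, so
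\[
\pi_0-e^\eps\pi_1\ge(1-e^{-\eps/8})\,\frac{e^{-6}}{11}\ge\frac\eps9\cdot\frac{e^{-6}}{11}>2\cdot10^{-5}\eps.\qedhere
\]
\end{proof}

Independent copies of this example show that \eqref{eq:calibration} is sharp up to constants.

\begin{theorem}[Necessity of the calibration]\label{thm:necessary}
Let $k\ge216$, $\delta\le\eps^2$, $n\ge1/\eps$, and let $r\ge1$ be an integer. Suppose that the pair $(\sigma,\Lambda)$ makes \eqref{eq:op} $(\eps,\delta)$-private for $(L,\beta,r)$-losses on $\Theta$, in every dimension and for every nonempty closed convex $\Theta$. Then, with $H=\beta\sqrt r$,
\[
\sigma\ge\frac{L\sqrt k}{8\eps},\qquad\Lambda\ge\frac{\max(H\sqrt k,\ \beta k)}{1400\,\eps}.
\]
\end{theorem}
\begin{proof}
In each step we apply \eqref{eq:group} to the dataset of zero losses and a dataset in which $m=\lfloor1/\eps\rfloor$ of them are replaced by a common loss.

\emph{The bound on $\sigma$.} This is the usual bound for the Gaussian mechanism. Take $\Theta=\R$ and the loss $w\mapsto Lw$, and put $t=\sqrt k/2$ and $c=mL/\sigma$. The event $\{\Lambda w/\sigma>t\}$ gives
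\[
\bar\Phi(t)\le e\,\bar\Phi(t+c)+5e^{-k/2}\le e^{1-tc}\,\bar\Phi(t)+5e^{-k/2}.
\]
Since $\bar\Phi(t)\ge e^{-(t+1)^2/2}/\sqrt{2\pi}\ge e^{-k/4-1}/\sqrt{2\pi}$ and $k\ge216$, this forces $tc<2$. Hence $\sigma>mL\sqrt k/4\ge L\sqrt k/(8\eps)$.

\emph{The term $\beta k$.} Apply Proposition~\ref{prop:gadget} with $Y=8\Lambda/(3m\beta)$, so that $\pi_m\le e^{-2}\pi_0$. Then \eqref{eq:group} gives $(1-e^{-1})e^{-2Y}/11\le5e^{-k/2}$. Thus $Y\ge k/4-3\ge k/5$, that is,
\begin{equation}\label{eq:rankone}
\Lambda\ge\frac{3m\beta k}{40}\ge\frac{3\beta k}{80\,\eps}.
\end{equation}

\emph{The term $H\sqrt k$.} If $r<50k$, the claim follows from \eqref{eq:rankone}. Otherwise apply Proposition~\ref{prop:gadget} with $Y=1$ and with $L/\sqrt r$ in place of $L$. The function $(w^1,\dots,w^r)\mapsto\sum_i\ell(w^i)$ is an $(L,\beta,r)$-loss on $\Theta^r$. With $j$ copies of this loss the problem separates into blocks, and the number of blocks of the output that lie in $E$ has law $\Bin(r,\pi_j)$.

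Put $y=3m\beta/(4\Lambda)$ and $p=\pi_0\max(e^{-y},1/2)$. Then $p\ge\pi_m$ and $1/200\le p\le1/4$, so $rp\ge k/4$. By \eqref{eq:group}, Lemma~\ref{lem:binomial} applies with $p'=\pi_0$ and gives
\[
\min(e^y,2)=\frac{\pi_0}p<1+\frac{36}{\sqrt{rpk}}\le\frac43 .
\]
Therefore $y<36/\sqrt{rpk}\le510/\sqrt{rk}$, which yields $\Lambda>\beta\sqrt{rk}/(1360\,\eps)$.
\end{proof}

\section{Applications to risk minimization and saddle point problems}\label{sec:applications}

In this section $\A=N_\Theta$, where $\Theta$ is a nonempty closed convex subset of the ball $\{\norm w\le R\}$, and $\kappa=\beta R/L$.

\subsection{The risk of objective perturbation for smooth convex losses}

Let $\mathcal F$ be the class of convex functions on $\R^d$ whose gradient is $\beta$-Lipschitz and has norm at most $L$ on $\Theta$. The empirical risk is $F_S=\frac1n\sum_i\ell_{x_i}$.

\begin{theorem}[Risk: upper bound]\label{thm:risk}
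Set $\sigma=9L\sqrt{(1+\kappa)k}/\eps$ and $\Lambda=\sigma\sqrt d/R+12\beta k/\eps$. For losses in $\mathcal F$, the solution $w$ of \eqref{eq:op} is $(\eps,\delta)$-private and satisfies
\begin{equation}\label{eq:risk}
\E F_S(w)-\min_\Theta F_S\le LR\,\frac{14\sqrt{(1+\kappa)dk}+6\kappa k}{n\eps}.
\end{equation}
If the records are i.i.d.\ and $2L\sqrt n/R$ is added to $\Lambda$, the mechanism remains private, and its expected excess population risk is at most the right-hand side of \eqref{eq:risk} plus $2LR/\sqrt n$.
\end{theorem}
\begin{proof}
We have $\sigma\Lambda\ge\sigma^2\sqrt d/R\ge81L\beta k\sqrt d/\eps^2$. Thus \eqref{eq:calibration2} holds, for this and for any larger $\Lambda$. Let $w^\star$ minimize $F_S$ on $\Theta$. Comparing the values of \eqref{eq:op} at $w$ and $w^\star$ gives
\[
n\big(F_S(w)-F_S(w^\star)\big)\le\Lambda R^2/2+\ip{z,w}-\ip{z,w^\star}.
\]
The right-hand side has expectation at most $\Lambda R^2/2+R\sigma\sqrt d$, which yields \eqref{eq:risk}.

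For the population risk, \eqref{eq:fb} shows that $\norm{w_S(z)-w_{S'}(z)}\le2L/\Lambda$ for all $z$ and all neighbors. The mechanism is therefore uniformly stable with constant $2L^2/\Lambda$, and this constant bounds the expected difference between population and empirical risk \cite{BE}. With the larger $\Lambda$ it is at most $LR/\sqrt n$, and the empirical bound increases by $LR/\sqrt n$. It remains to note that $\E\min_\Theta F_S$ is at most the minimal population risk.
\end{proof}

When $\kappa\le d/k$ we have $\kappa k\le\sqrt{\kappa dk}$, so the first term of \eqref{eq:risk} dominates. If in addition $\kappa=O(1)$, the two bounds are the minimax rates of private empirical and stochastic convex optimization \cite{BST,SU,BFTT}. For larger $\kappa$, the factor $\sqrt\kappa$ is a property of the mechanism.

\begin{theorem}[Risk: lower bound for arbitrary noise]\label{thm:risklower}
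Let $\Theta=\{\norm w\le R\}$, $k\ge216$, $\delta\le\eps^2$, $n\ge2/\eps$ and $1\le\kappa\le d/k$. Consider \eqref{eq:op} with any $\Lambda>0$ and any law of $z$ on $\R^d$, both independent of the data. If its solution $w$ is $(\eps,\delta)$-private for losses in $\mathcal F$, then there is a dataset of losses in $\mathcal F$ for which
\[
\E F_S(w)-\min_\Theta F_S\ge10^{-4}\,LR\,\min\Big(1,\frac{\sqrt{\kappa dk}}{n\eps}\Big).
\]
\end{theorem}
\begin{proof}
Let $M$ be a median of $\max(\Lambda,\norm z/R)$, and note that $M\ge\Lambda$.

\emph{Step 1: privacy forces}
\begin{equation}\label{eq:median}
M\ge M_0:=\frac LR\min\Big(\frac n4,\frac{\sqrt{\kappa dk}}{576\,\eps}\Big).
\end{equation}
We may assume $M\le nL/(4R)$. Let $m=\lfloor1/\eps\rfloor\le n/2$, $p=1/(4\kappa)$ and $\rho=R/(2\sqrt d)$. Let $\psi$ be the continuous $\rho$-periodic function with $\psi(0)=0$, slope $\beta(1-p)$ on $(0,p\rho)$ and slope $-\beta p$ on $(p\rho,\rho)$. Then $0\le\psi\le\beta p\rho$. For $\theta\in[0,\rho)^d$, define a separable loss $\ell^\theta$ by
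\[
\partial_i\ell^\theta(w)=\beta p\,w_i+\psi(w_i-\theta_i).
\]
These functions have slopes $0$ and $\beta$, and $\norm{\nabla\ell^\theta}\le\beta p(R+\rho\sqrt d)\le L$ on $\Theta$. Hence $\ell^\theta\in\mathcal F$.

Let $S_\theta$ contain $m$ copies of $\ell^\theta$, and let $S'$ contain $m$ copies of $\frac{\beta p}2\norm w^2\in\mathcal F$. Complete both datasets with $n-m$ copies of $\frac{2M-\Lambda}{2(n-m)}\norm w^2$. This loss is in $\mathcal F$ because $0\le\frac{2M-\Lambda}{n-m}\le L/R\le\beta$. Consider the statistic
\[
N_\theta(w)=\#\{i:\ w_i-\theta_i\in[0,p\rho)+\rho\mathbb Z\},
\]
and draw $\theta$ uniformly from $[0,\rho)^d$, independently of $z$. The output on $S'$ does not depend on $\theta$, so its statistic has law $\Bin(d,p)$.

Now fix $z$ with $\norm z\le MR$; such $z$ have probability at least $1/2$. With $c=2M+m\beta p$, the unconstrained minimizer for $S_\theta$ solves
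\[
c\,w_i+m\psi(w_i-\theta_i)=z_i,\qquad i=1,\dots,d .
\]
Its norm is at most $R/2+\rho\sqrt d=R$, so it is the output of the mechanism. The equation reads $G(w_i-\theta_i)=z_i-c\theta_i$, where $G(s)=cs+m\psi(s)$. The function $G$ is an increasing bijection of $\R$, and it maps $[0,p\rho)+\rho\mathbb Z$ onto $[0,(2M+m\beta)p\rho)+c\rho\mathbb Z$. The numbers $z_i-c\theta_i$ are independent and uniform modulo $c\rho$. So, for this fixed $z$, the statistic has law $\Bin(d,p')$ with
\[
p'=p\,\frac{2M+m\beta}{2M+m\beta p}.
\]
Apply \eqref{eq:group} to $S_\theta$, $S'$ and the event $\{N_\theta\ge j\}$, and average over $\theta$. For every $j$,
\[
\tfrac12\,\PP(\Bin(d,p')\ge j)\le e\,\PP(\Bin(d,p)\ge j)+5e^{-k/2}.
\]
Since $p\le1/4$ and $dp\ge k/4$, Lemma~\ref{lem:binomial} gives
\[
\frac{m\beta(1-p)}{2M+m\beta p}=\frac{p'}p-1<a:=\frac{36}{\sqrt{dpk}}\le1 .
\]
Hence $2Ma>m\beta(1-2p)\ge\beta/(4\eps)$. This means $M>\beta\sqrt{dk/\kappa}/(576\,\eps)$, and \eqref{eq:median} follows from $\beta=\kappa L/R$.

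\emph{Step 2: a large $M$ forces a large risk.}
Choose $v\in\R^d$ with $\norm v=M_0R/4\le nL$. Let $S_\pm$ consist of $n$ copies of the loss $\mp\ip{v,\cdot}/n\in\mathcal F$. The corresponding outputs are
\[
w_\pm=\Pi(z\pm v),\qquad\Pi(y):=\frac y{\max(\Lambda,\norm y/R)}.
\]
The sum of their excess risks is $(2R\norm v-\ip{v,w_+-w_-})/n$, which is always nonnegative.

With probability at least $1/2$ we have $\max(\Lambda,\norm z/R)\ge M$. In that case $\max(\Lambda,\norm y/R)\ge3M/4$ for all $y\in[z-v,z+v]$. The local Lipschitz constant of $\Pi$ at $y$ is at most $1/\max(\Lambda,\norm y/R)$, so $\norm{w_+-w_-}\le8\norm v/(3M)\le R$. The sum of the excess risks is then at least $R\norm v/n$. One of the two datasets therefore has expected excess risk at least $R\norm v/(4n)=M_0R^2/(16n)$. Since $16\cdot576<10^4$, this proves the claim.
\end{proof}

\subsection{Variational inequalities and min-max problems}

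For monotone maps $\B_x$, let $\bar\B_S=\frac1n\sum_i\B_{x_i}$ and
\[
\mathrm{gap}_S(w):=\max_{y\in\Theta}\ip{\bar\B_S(w),w-y}.
\]
For convex--concave losses $\Psi_x$ on $\Theta=\Theta_1\times\Theta_2$, take $\B_x=(\nabla_1\Psi_x,-\nabla_2\Psi_x)$. Then $\mathrm{gap}_S$ bounds the empirical duality gap.

\begin{corollary}[Private variational inequalities]\label{cor:vi}
Let Assumption~\ref{ass} hold with $\A=N_\Theta$ and $H=\beta\sqrt d$, and let $k\le d$. With $\sigma=5L\sqrt k/\eps$ and $\Lambda=8\beta\sqrt{dk}/\eps$, the solution $w$ of \eqref{eq:inclusion} is $(\eps,\delta)$-private and
\[
\E\,\mathrm{gap}_S(w)\le(10+2\kappa)\,LR\,\frac{\sqrt{dk}}{n\eps}.
\]
\end{corollary}
\begin{proof}
Privacy follows from Theorem~\ref{thm:monotone}. Since $z-\Lambda w-n\bar\B_S(w)\in N_\Theta(w)$, every $y\in\Theta$ satisfies
\[
n\ip{\bar\B_S(w),w-y}\le\ip{z,w-y}+\Lambda\ip{w,y-w}\le2R\norm z+\Lambda R^2/4 .
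\]
Take the maximum over $y$ and use $\E\norm z\le\sigma\sqrt d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Gaussian objective perturbation does not need a generalized linear model. Its dimension-free calibration is governed by the Frobenius and operator norms of the Hessians, with a factor $\log(1/\delta)$ that cannot be avoided even in rank one. For smooth convex losses with $1\le\kappa\le d/k$, its best worst-case excess empirical risk is of order $LR\min(1,\sqrt{\kappa dk}/(n\eps))$. Three questions are not settled here.

\paragraph{Choice of $\kappa$}
For $\kappa>d/k$, applying Theorem~\ref{thm:risklower} to a subclass gives a lower bound of order $LR\min(1,d/(n\eps))$ when $d\ge k$. We do not determine the exact order in that range.

\paragraph{Choice of $\B_x$}
Inequality \eqref{eq:self} uses the symmetry of the Jacobians. We do not know whether $\kappa$ can be replaced by $\sqrt\kappa$ in Corollary~\ref{cor:vi}.

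\paragraph{Choice of $\Theta$}
The example behind Corollary~\ref{cor:false} uses the constraint set to keep the rank equal to one, and its dimension is large. The smallest dimension in which the rank-one calibration fails is unknown to us.

\appendix
\section{Appendix}

The first lemma is a form of Clarke's chain rule \cite{Clarke}. We include a proof because the inner map may send a set of positive measure into the set where the outer map is not differentiable.

\begin{lemma}\label{lem:chain}
Let $F\colon\R^d\to\R^d$ be locally Lipschitz. Suppose that $\varphi\colon\R^d\to\R^d$ and $F\circ\varphi$ are differentiable at $\xi$, with Jacobians $J$ and $M$. Then $M=ZJ$ for some $Z\in\cljac_F(\varphi(\xi))$.
\end{lemma}
\begin{proof}
Put $w=\varphi(\xi)$. As $F$ is locally Lipschitz, $F(w+Jh)=F(w)+Mh+o(\norm h)$. Let $\chi$ be a smooth probability density supported in the unit ball. Since $\int\nabla\chi=0$ and $-\int h\,\nabla\chi(h)^\top dh=\Id_d$,
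\[
M_s:=-\frac1s\int F(w+sJh)\,\nabla\chi(h)^\top dh\ \longrightarrow\ M\qquad(s\downarrow0).
\]
Let $K_s$ be the closed convex hull of the Jacobians of $F$ at its points of differentiability within distance $s(1+\norm J_{\rm op})$ of $w$. In the integral defining $M_s$, replace $F$ by a mollification $F_\tau$ at scale $\tau\le s$. Integration by parts turns it into $\int DF_\tau(w+sJh)J\chi(h)\,dh$, which belongs to the compact set $K_sJ$. Letting $\tau\downarrow0$ gives $M_s\in K_sJ$. The sets $K_s$ decrease to $\cljac_F(w)$ as $s\downarrow0$, and the claim follows by compactness.
\end{proof}

The second lemma uses the reverse Chernoff bound of Klein and Young \cite{KY}: if $0<q\le1/2$, $0<y\le1/2$ and $y^2rq\ge3$, then
\begin{equation}\label{eq:KY}
\PP\big(\Bin(r,q)\ge(1+y)rq\big)\ge e^{-9y^2rq}.
\end{equation}

\begin{lemma}\label{lem:binomial}
Let $k\ge216$, $0<p\le1/4$, $rp\ge k/4$ and $p'\in[0,1]$. Suppose that, for all $j$,
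\[
\PP(\Bin(r,p')\ge j)\le2e\,\PP(\Bin(r,p)\ge j)+10e^{-k/2}.
\]
Then $p'<(1+a)p$, where $a:=36/\sqrt{rpk}\le1/3$.
\end{lemma}
\begin{proof}
First, $a\le72/k\le1/3$. Suppose $p'\ge(1+a)p$. The left-hand side of the hypothesis is nondecreasing in $p'$, so we may assume $p'=(1+a)p\le1/3$.

The log-likelihood ratio of $\Bin(r,p')$ to $\Bin(r,p)$ is an affine function of the count $N$, with slope at least $\log(1+a)\ge a/2$. Its value at $N=rp'$ is a Kullback--Leibler divergence, hence nonnegative. On the event $E=\{N\ge rp'+6/a\}$ the likelihood ratio is therefore at least $e^3>4e$. The hypothesis then implies that $E$ has probability at most $20e^{-k/2}$ under $\Bin(r,p')$.

On the other hand, $y=6/(arp')$ satisfies $y\le\frac16\sqrt{k/(rp)}\le1/3$ and
\[
y^2rp'=\frac k{36}\cdot\frac p{p'}\in\Big[\frac k{48},\frac k{36}\Big].
\]
By \eqref{eq:KY}, the same probability is at least $e^{-k/4}>20e^{-k/2}$, a contradiction.
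\end{proof}

\begin{small}
\begin{thebibliography}{99}
\bibitem{AKST} N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Differentially private and lazy online convex optimization. In \emph{COLT}, 2023.
\bibitem{ADS} F.~Areces, J.~C. Duchi, and M.~Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.
\bibitem{BFTT} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.
\bibitem{BGM} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. In \emph{COLT}, 2023.
\bibitem{BST} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
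\bibitem{BPS} J.~Bolte, E.~Pauwels, and A.~Silveti-Falls. Differentiating nonsmooth solutions to parametric monotone inclusion problems. \emph{SIAM J. Optim.}, 34(1), 2024.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{CC} D.~Cortild and C.~Cartis. Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, 2026.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
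\bibitem{GLL} S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.
\bibitem{INSTTW} R.~Iyengar, J.~P. Near, D.~Song, O.~Thakkar, A.~Thakurta, and L.~Wang. Towards practical differentially private convex optimization. In \emph{IEEE Symposium on Security and Privacy}, 2019.
\bibitem{KST} D.~Kifer, A.~Smith, and A.~Thakurta. Private convex empirical risk minimization and high-dimensional regression. In \emph{COLT}, 2012.
\bibitem{KY} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 44(4), 2015.
\bibitem{Mironov} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.
\bibitem{NRVW} S.~Neel, A.~Roth, G.~Vietri, and Z.~S. Wu. Oracle efficient private non-convex optimization. In \emph{ICML}, 2020.
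\bibitem{Ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15, 1974.
\bibitem{RKW} R.~Redberg, A.~Koskela, and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. In \emph{NeurIPS}, 2023.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7(2), 2016.
\bibitem{UZ} A.~S. \"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem{WA} A.~Watkins and R.~Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
\end{thebibliography}
\end{small}
\end{document}
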